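\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Sm}{\mathcal{S}(m)}
\newcommand{\wA}{\widehat{A}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\wM}{\widehat{M}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
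\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Err}{Err}

\title{Asymptotic exactness of the optimal approximation error approach\\
in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation error model compensates for an inexact forward map by changing the mean and covariance of the noise. The standard choice is the \emph{enhanced error approach} (EEA). Schneider and Helin recently proposed the \emph{optimal approximation error} (OAE), which minimises the expected Kullback--Leibler divergence between the true and approximate posteriors. We prove that OAE has guarantees that EEA lacks. For every prior and all square-integrable forward maps, OAE suppresses model error as well as any linear filter of the data, up to a statistical term. Moreover, its predictions have asymptotically the exact posterior mean and average covariance whenever the effective rank $k$ of the model error is small compared with the effective dimension $d$ of the problem. The relative error is of order $\sqrt{k/d}$ with a universal constant, and this order is sharp. The model error may be far larger than the noise. Under stability conditions, which we verify for the Schr\"odinger equation, the conclusion extends to the conditional mean of the unknown. In contrast, EEA is not a convergent method: for a Crank--Nicolson discretisation of transport on the circle with arbitrarily small time step, its posterior concentrates at the antipode of the truth.
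\end{abstract}

\section{Introduction}

Suppose that an unknown $x$, drawn from a prior $\mu_0$ on a separable Banach space $X$, is observed through
\begin{equation}\label{eq:ip}
y=A(x)+\delta\epsilon,\qquad \epsilon\sim\N(0,I_m),
\end{equation}
where $A:X\to\R^m$ may be nonlinear and the noise is independent of $x$. Let $\mu(\cdot|y)$ be the posterior. When $A$ is too costly, it is replaced by a surrogate $\wA$. The approximation error model \cite{Arr,KS} then uses the posterior
\begin{equation}\label{eq:aem}
\hat\mu(dx|y;\xi,G)\propto\exp\Big(-\tfrac12|y-\wA(x)-\xi|_G^2\Big)\,\mu_0(dx),
\qquad |w|_G^2=\langle w,Gw\rangle .
\end{equation}
Its parameters are a shift $\xi\in\R^m$ and a precision $G$ in the cone $\Sm$ of positive definite matrices. The uncorrected posterior has $\xi=0$ and $G=\delta^{-2}I$.

For two decades, the usual choice has been the \emph{enhanced error approach} (EEA),
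\[
\xi_*=\E\big(A(x)-\wA(x)\big),\qquad G_*=(\delta^2I+\Gamma_e)^{-1},\qquad
\Gamma_e=\Cov\big(A(x)-\wA(x)\big).
\]
Schneider and Helin \cite{SH} showed that EEA is the best fit to the likelihood, and proposed to fit the posterior instead. Their \emph{optimal approximation error} (OAE) parameters are
\begin{equation}\label{eq:oae}
(\hat\xi,\wG)\in\operatorname*{argmin}_{\xi,G}\ \E\,\KL{\mu(\cdot|y)}{\hat\mu(\cdot|y;\xi,G)}+\alpha\Reg(G),
\qquad \Reg(G)=\delta^2\tr G-\log\det G,
\end{equation}
where $\alpha\ge0$ is a regularisation parameter. They showed how to compute these parameters and estimate them from samples, and they observed gains over EEA in two experiments.

Optimality within the family \eqref{eq:aem} does not by itself make the inference accurate. In a high-dimensional problem even the minimal divergence is typically large, and the usual stability estimates then give no information. This paper addresses the two questions that remain. How accurate is the OAE posterior? And does fitting the posterior achieve anything that fitting the likelihood cannot?

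\subsection{Our contribution}

Let $x'$ be drawn from the OAE posterior, independently of $x$ given $y$. We compare the noise-free data and their prediction,
\[
u=A(x),\qquad v=\wA(x')+\xi_*,
\]
through the conditional means and average conditional covariances
\[
\bar u=\E[u|y],\quad \bar v=\E[v|y],\quad M=\E\Cov(u|y),\quad \wM=\E\Cov(v|y).
\]
A \emph{filter} is any matrix $P\in\R^{m\times m}$ with operator norm $\|P\|\le1$. It need not be known to the method. We set
\[
h_P^2=\tr(P\Gamma_eP^\top),\qquad k=\log\det(I+\delta^{-2}\Gamma_e),\qquad \I=\E\,\KL{\mu(\cdot|y)}{\mu_0}.
\]
These are the model error that passes the filter, the \emph{effective rank} of the model error, and the expected information gain. Regularisation enters through $\kappa=k+\alpha m$ and $\I_\alpha=\I+\alpha m$, so all bounds are free of $m$ when $\alpha\le1/m$. Our results are the following.

\begin{itemize}
\item OAE satisfies an oracle inequality with no condition on the size of the model error (Theorem~\ref{thm:oracle}): for all filters simultaneously,
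\[
\big(\E|P(v-u)|^2\big)^{1/2}\le h_P+5\delta\sqrt{\I_\alpha}.
\]

\item Our main result, Theorem~\ref{thm:main}, states that
\[
\E|P(\bar v-\bar u)|^2+\big\|P(\wM-M)P^\top\big\|_1\le C\big(\delta^2\sqrt{\kappa d}+\delta^2\kappa+h_P^2\big).
\]
Here $\|\cdot\|_1$ is the trace norm and $C$ is universal. The effective dimension $d$, defined in \eqref{eq:d}, depends only on the exact problem. It is comparable to $\delta^{-2}\tr M$ unless the Bayes risk changes abruptly near the noise level $\delta$. Thus, if $\kappa\ll d$, the errors in mean and covariance are negligible relative to the posterior spread, outside $O(k)$ directions. The order $\sqrt{\kappa d}$ is sharp (Proposition~\ref{prop:sharp}).

\item For the unknown itself, OAE is consistent on compact identifiable models as noise and model error vanish at arbitrary relative speed (Corollary~\ref{cor:conv}). Under stability conditions, its conditional mean is asymptotically the exact one (Theorem~\ref{thm:cm} and Corollary~\ref{cor:schr}).

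\item EEA satisfies neither of the two inequalities, and it is inconsistent even for a well-posed problem with a scalar unknown and a standard discretisation (Theorem~\ref{thm:eea}). The main result also fails for EEA and for the uncorrected posterior when the model error is much smaller than the posterior spread (Proposition~\ref{prop:collapse}).
\end{itemize}

The first two results assume nothing beyond second moments. All results are averages over the joint law of $(x,y)$, as is the criterion \eqref{eq:oae}.

\subsection{Literature overview}

Stability theory bounds a distance between posteriors by the error in the forward map \cite{Stuart,Sprungk}. Cvetkovi\'c, Lie, Bansal and Veroy \cite{CLBV} obtain such bounds for EEA, with constants exponential in the prior-averaged misfit. They propose to choose an observation operator that removes the model error. Theorem~\ref{thm:oracle} shows that OAE competes with every such choice without being told it. Hellinger bounds for robustified surrogate posteriors are given in \cite{RULT}. Bounds of this kind are informative when the two posteriors are close as measures, which we do not require.

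Seizilles and Siebel \cite{SS} extend the contraction theory for nonlinear inverse problems \cite{Nickl} to surrogates whose uniform error is at most a small multiple of the \emph{square} of the contraction rate. Corollary~\ref{cor:schr} allows any error of smaller order than the rate itself, together with large errors in a few directions, and it identifies the conditional mean to leading order. Their results hold for a fixed truth, so neither statement contains the other. Oracle inequalities for tempered posteriors in terms of mutual information appear in \cite{KA}. Inconsistency under misspecification is known in other settings \cite{GvO,OSS}. We are not aware of an earlier accuracy theorem for OAE, or of an example in which EEA fails under a convergent discretisation.

Several of our tools are borrowed. The OAE objective is a version of the generalised mutual information of mismatched decoding \cite{MKLS}, and its convexity in the potential is shown in \cite{SHT}. We use the relation between mutual information and Bayes risk \cite{GSV,RPD}, the information bound on adaptive bias \cite{RZ}, and a form of the Shannon lower bound \cite{Berger}. Differentiating a divergence in the noise level follows Verd\'u \cite{Verdu}. Perturbing a model to obtain identities at most noise levels is common in high-dimensional inference, see \cite{Barbier}, and we select the perturbation by Ekeland's penalisation \cite{Ekeland}. The new step is to extract from the perturbed model a constraint on $\wG$ that can be carried back to the original one.

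\emph{Structure of the paper.} Section~\ref{sec:oracle} derives the optimality conditions and the oracle inequality. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:param} transfers it to the unknown. Section~\ref{sec:eea} contains the counterexamples and Section~\ref{sec:concl} concludes.

\section{An oracle inequality for the optimal approximation error}\label{sec:oracle}

The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The maps $A$ and $\wA$ belong to $L^2(\mu_0;\R^m)$, $\alpha\in[0,1]$, and $(\hat\xi,\wG)$ is a minimiser in \eqref{eq:oae}.
\end{assumption}

A minimiser always exists if $\alpha>0$, see Lemma~\ref{lem:opt}.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
The OAE posterior satisfies $\E\,\KL{\hat\mu(\cdot|y)}{\mu_0}\le\I_\alpha$. For every filter $P$,
\[
\big(\E|P(v-u)|^2\big)^{1/2}\le h_P+5\delta\sqrt{\I_\alpha}.
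\]
\end{theorem}

Dividing $A$, $\wA$ and $y$ by $\delta$ changes $\Reg$ only by a constant. We therefore take $\delta=1$ in the proofs of Theorems~\ref{thm:oracle} and~\ref{thm:main} and in their lemmas.

We shall vary both the true noise and the surrogate posterior. For $\Lambda\in\Sm$ let $y=u+\Lambda^{-1/2}\epsilon$, and denote the corresponding values of $\I$ and $M$ by $\I(\Lambda)$ and $M(\Lambda)$. It is known \cite{GSV,RPD} that
\begin{equation}\label{eq:immse}
\nabla\I(\Lambda)=\tfrac12M(\Lambda),\qquad M(\Lambda)\preceq\Lambda^{-1},\qquad
M(\Lambda_2)\preceq M(\Lambda_1)\ \text{ if }\ \Lambda_1\preceq\Lambda_2 .
\end{equation}
Put $z(x)=\wA(x)+\xi_*$ and abbreviate $z=z(x)$, so that $u-z$ is centred with covariance $\Gamma_e$. In terms of $\theta=(G,b)$, where $b=G(\xi-\xi_*)$, the posterior \eqref{eq:aem} is
\[
\hat\mu_\theta(dx'|y)=\hat Z(y)^{-1}e^{-\phi_\theta(y-z(x'))}\mu_0(dx'),\qquad
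\phi_\theta(w)=\tfrac12|w|_G^2-\langle b,w\rangle .
\]
For a pair $(\theta,\Lambda)$, draw $x'$ from $\hat\mu_\theta(\cdot|y)$ and define $v,\bar u,\bar v,\wM$ as in the introduction. Set
\begin{gather*}
L=\E\,\KL{\mu(\cdot|y)}{\hat\mu_\theta(\cdot|y)},\qquad K=\E\,\KL{\hat\mu_\theta(\cdot|y)}{\mu_0},\qquad
B=\E(\bar v-\bar u)(\bar v-\bar u)^\top,\\
D=\E(v-u)(v-u)^\top,\qquad N=\E(v-u)(y-u)^\top,\qquad R=D-N-N^\top .
\end{gather*}
Conditional independence and expansion of the square give
\begin{equation}\label{eq:DR}
D=M+\wM+B,\qquad \E(y-v)(y-v)^\top=\Lambda^{-1}+R .
\end{equation}
We write $\hat\theta$ for the OAE parameter and call $(\hat\theta,I)$ the \emph{OAE pair}.

\begin{lemma}\label{lem:calc}
The function $L$ is continuously differentiable, and it is convex in $\theta$. For symmetric $H$,
\begin{equation}\label{eq:calc}
N=\wM G\Lambda^{-1},\qquad \partial_\theta L[(H,0)]=\tfrac12\tr H(\Gamma_e-R),\qquad K=\I(\Lambda)-L+\partial_\theta L[\theta].
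\end{equation}
If $Q$ is an orthogonal projection and $\Lambda=I+tQ$, then
\begin{equation}\label{eq:dt}
2\partial_tL=\tr QM-(1+t)^{-2}\tr QG\wM G .
\end{equation}
\end{lemma}

\begin{proof}
Non-negativity of the divergence and Jensen's inequality give
\[
\E[\phi_\theta(y-v)|y]\le-\log\hat Z(y)\le\int\phi_\theta(y-z(x'))\,\mu_0(dx').
\]
Hence $|\log\hat Z(y)|+\E[|v|^2|y]\le C(1+|y|^2)$ locally uniformly in $\theta$. This justifies the differentiations and Gaussian integrations by parts below. We have
\begin{equation}\label{eq:L}
L=\I(\Lambda)+\E\big[\phi_\theta(y-z)+\log\hat Z(y)\big].
\end{equation}
Since $\phi_\theta$ is linear in $\theta$, this is convex in $\theta$, and $\partial_\theta L[\theta']=\E\phi_{\theta'}(y-z)-\E\phi_{\theta'}(y-v)$. The last two identities in \eqref{eq:calc} follow from \eqref{eq:DR} and $K=-\E\phi_\theta(y-v)-\E\log\hat Z(y)$.

The Jacobian of $y\mapsto\bar v$ is $\Cov(v|y)G$. Integration by parts in $N=\E\,\bar v(y-u)^\top$ gives the first identity. Finally, the integrand in \eqref{eq:L} has Hessian $G\Cov(v|y)G$ in $y$, and $\partial_t\Lambda^{-1}=-(1+t)^{-2}Q$. The heat equation and \eqref{eq:immse} give \eqref{eq:dt}.
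\end{proof}

\begin{lemma}[Optimality conditions]\label{lem:opt}
If $\alpha>0$, the minimum in \eqref{eq:oae} is attained. For any $\alpha\in[0,1]$, the OAE pair satisfies
\[
R\preceq\Gamma_e+2\alpha I,\qquad K\le\I_\alpha,\qquad D\preceq8I+2\Gamma_e,\qquad L\le2k .
\]
\end{lemma}

\begin{proof}
Existence follows the coercivity argument of \cite{SH}. As $L\ge0$, the term $\alpha\Reg$ confines $G$ to a compact subset of $\Sm$. By \eqref{eq:L},
\[
L=\I+\tfrac12\E|y-z|_G^2+\E\log\int e^{-\frac12|y-z(x')|_G^2-\langle b,z(x')-\E z\rangle}\mu_0(dx'),
\]
so we may restrict $b$ to the range of $\Cov(z)$. There, $e^s\ge\max(s,0)$ and compactness of the unit sphere bound the inner integral below by $c|b|e^{-C|y|^2}$ with $c>0$. This confines $b$ as well.

Stationarity in $G$ reads $R=\Gamma_e+2\alpha(I-\wG^{-1})$. Stationarity in the direction $\hat\theta$ reads $\partial_\theta L[\hat\theta]=\alpha(m-\tr\wG)$. With \eqref{eq:calc}, these give the first two bounds. The third follows from $v-u=\epsilon-(y-v)$, which gives $D\preceq2I+2(I+R)$.

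By the chain rule for the divergence, the value of $L$ at the EEA parameter is at most $\E\,\KL{\N(u,I)}{\N(z,G_*^{-1})}=k/2$. Also $\Reg(G_*)-\Reg(\wG)\le\Reg(G_*)-\Reg(I)\le k$. Hence $L\le k/2+\alpha k$.
\end{proof}

The first two bounds say that, up to regularisation, an OAE sample fits the data as well as the truth does in every direction, while using no more information than the exact posterior.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The first claim is in Lemma~\ref{lem:opt}. The quantity $K$ is the divergence of the law of $(x,\epsilon,x')$ from the product law in which $x'\sim\mu_0$ is independent of $(x,\epsilon)$. By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:DV}
\E f\le K\quad\text{whenever $e^{f(x,\epsilon,x')}$ has mean one under the product law.}
\end{equation}
Let $a^2=\E|P(v-u)|^2$ and $w=P^\top P(v-u)$. Taking $f=s\langle w,\epsilon\rangle-s^2|w|^2/2$ and optimising over $s$ gives $\E\langle w,\epsilon\rangle\le a\sqrt{2K}$. Therefore
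\[
a^2=\tr PRP^\top+2\E\langle w,\epsilon\rangle\le h_P^2+2\alpha m+2a\sqrt{2\I_\alpha},
\]
and so $a\le h_P+\sqrt{2\alpha m}+2\sqrt{2\I_\alpha}\le h_P+5\sqrt{\I_\alpha}$.
\end{proof}

\section{Exactness of the posterior mean and covariance}\label{sec:main}

Let $\mmse(\sigma)=\E|u-\E[u\,|\,u+\sigma\epsilon]|^2$ be the Bayes risk at noise level $\sigma$, so that $\mmse(\delta)=\tr M$. The \emph{effective dimension} is
\begin{equation}\label{eq:d}
d=\delta^{-2}\Big(\mmse(\delta)+\sup_{0<\eta\le1/4}\frac{\omega(\eta)}{\eta}\Big),\qquad
\omega(\eta)=\mmse(e^{2\eta}\delta)-\mmse(e^{-2\eta}\delta).
\end{equation}
It is finite, because $\mmse$ is continuously differentiable with \cite{RPD}
\begin{equation}\label{eq:mmse'}
\sigma\,\mmse'(\sigma)=2\sigma^{-2}\,\E\tr\big[\Cov(u\,|\,u+\sigma\epsilon)^2\big].
\end{equation}
We write $\Err_P=\E|P(\bar v-\bar u)|^2+\|P(\wM-M)P^\top\|_1$.

\begin{theorem}[Asymptotic exactness]\label{thm:main}
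There is a universal constant $C$ such that, for every filter $P$ and every $\eta\in(0,1/4]$, the OAE posterior satisfies
\begin{equation}\label{eq:main-eta}
\Err_P\le C\big(\delta^2\kappa/\eta+\eta\mmse(\delta)+\omega(\eta)+h_P^2\big).
\end{equation}
In particular, after increasing $C$,
\begin{equation}\label{eq:main}
\Err_P\le C\big(\delta^2\sqrt{\kappa d}+\delta^2\kappa+h_P^2\big).
\end{equation}
\end{theorem}

Before the proof, we compare $\delta^2d$ with the Bayes risk and show that \eqref{eq:main} is sharp. In this section, constants are universal and $a\lesssim b$ means $a\le Cb$.

\begin{proposition}\label{prop:d}
If the law of $u$ is log-concave, then $\delta^2d\lesssim\mmse(\delta)$. For an arbitrary prior, $\delta_0>0$ and $\varrho\in(0,1)$, we have $\delta^2d\lesssim\varrho^{-1}\mmse(4\delta_0)$ for all $\delta\in[\delta_0,2\delta_0]$ outside a set of measure at most $\varrho\delta_0$. This set does not depend on the surrogate.
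\end{proposition}

\begin{proof}
In the log-concave case, the Brascamp--Lieb inequality \cite{BL} gives $\Cov(u|u+\sigma\epsilon)\preceq\sigma^2I$. By \eqref{eq:mmse'}, $\sigma\mmse'(\sigma)\le2\mmse(\sigma)$, so $\omega(\eta)\le(e^{4\eta}-e^{-4\eta})\mmse(\delta)$.

In general, consider the Stieltjes measure of $s\mapsto\mmse(e^s)$ on $s\le\log4\delta_0$. Its mass is at most $\mmse(4\delta_0)$, and the supremum in \eqref{eq:d} is at most four times its maximal function at $\log\delta$. The Hardy--Littlewood weak-type inequality gives the claim.
\end{proof}

\begin{remark}\label{rem:two}
Suppose that $\alpha m\le1$, $d\to\infty$ and $\delta^2d=O(\tr M)$. Two filters are of special interest.

For $P=I$, we have $\delta^2k\le\tr\Gamma_e$. Hence $\Err_I=o(\tr M)$ as soon as $\tr\Gamma_e=o(\tr M)$. The model error only has to be small relative to the posterior spread $\delta\sqrt d$.

For $P=\delta G_*^{1/2}$, we have $h_P^2\le\delta^2k$ and, by \eqref{eq:immse}, $\tr PMP\ge\tr M-\delta^2k$. Hence $\Err_P=o(\tr PMP)$ as soon as $k=o(d)$. This can hold for a \emph{fixed} surrogate as $\delta\to0$. For example, let the two models solve the same Poisson equation in a disc of radius two, with different boundary conditions and a discrepancy of finite mean square in $L^2$. Let the data be $L^2$ coefficients on the concentric unit disc. The discrepancy is harmonic, so the eigenvalues of $\Gamma_e$ decay geometrically and $k=O(\log^2\delta)$ uniformly in $m$.
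\end{remark}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\mu_0=\N(0,I_m)$, $\wA=I$, $A=(1+\varepsilon)I$, $\delta=1$ and $\alpha=0$, with $0<\varepsilon\le1/2$. For $P=I$, both sides of \eqref{eq:main} are of order $m\varepsilon\asymp\sqrt{\kappa d}$.
\end{proposition}

\begin{proof}
Here $\kappa\asymp h_I^2=m\varepsilon^2$ and $d\asymp m$. Put $a=1+\varepsilon$. As $\wM=(I+G)^{-1}$, the stationarity conditions are $b=0$ and $(1+a^2)\wM^2+\wM=(1+\varepsilon^2)I$. Their solution is $\wM=cI$ with $0<c\le1/2$, and it is the minimiser by convexity. On the other hand, $M=a^2(1+a^2)^{-1}I\succeq(1/2+\varepsilon/4)I$. Thus $\Err_I\ge m\varepsilon/4$.
\end{proof}

\subsection{The error of a posterior sample}

We begin the proof of Theorem~\ref{thm:main}, with $\delta=1$. If $\kappa=0$, then $z=u$ and $L=0$, so $\Err_P=0$. Assume $\kappa>0$, fix $\eta$, and write
\[
\omega=\omega(\eta),\qquad \cE=\kappa/\eta+\eta\mmse(1)+\omega .
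\]
Let $Q$ be the spectral projection of $\Gamma_e$ onto $[0,1]$. Put $Q^\perp=I-Q$ and $G_\perp=Q^\perp G_*$, and abbreviate $H_Q=QHQ$. Matrices on the range of $Q$ are extended by zero. From the definition of $k$,
\begin{equation}\label{eq:Q}
\rank Q^\perp\le2k,\qquad \tr Q\Gamma_e\le2k .
\end{equation}
Suppose that $\Lambda_1,\Lambda_2$ lie between $e^{-4\eta}I$ and $e^{4\eta}I$. By \eqref{eq:immse}, $\pm(M(\Lambda_1)-M(\Lambda_2))$ is dominated by a positive semidefinite matrix of trace $\omega$. Integrating $\nabla\I$ along the segment, we obtain
\begin{equation}\label{eq:window}
\|M(\Lambda_1)-M(\Lambda_2)\|_1\le\omega,\qquad
2\I(\Lambda_2)-2\I(\Lambda_1)\ge\tr(\Lambda_2-\Lambda_1)M(\Lambda_1)-\|\Lambda_2-\Lambda_1\|\,\omega .
\end{equation}

\begin{lemma}\label{lem:shannon}
Consider any pair $(\theta,I+tQ)$ with $t\ge0$, and let $T$ be positive definite on the range of $Q$. Then
\[
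2\I\big((1+t)T^2+Q^\perp\big)\le2K+k+\tr G_\perp(R-\Gamma_e)+(1+t)\tr(T^2D-2TN).
\]
\end{lemma}

\begin{proof}
The vector $\tilde y=u+(T^{-1}Q+Q^\perp)(y-u)$ is an observation of $u$ with noise precision $\tilde\Lambda=(1+t)T^2+Q^\perp$. Let $\tilde p$ be its density, and let $\varphi_W$ be the density of $\N(0,W^{-1})$. Take $W=(1+t)T^2+G_\perp$. Then \eqref{eq:DV} applies to $f=\log[\varphi_W(\tilde y-v)/\tilde p(\tilde y)]$. Since $\I(\tilde\Lambda)=\E\log[\varphi_{\tilde\Lambda}(\tilde y-u)/\tilde p(\tilde y)]$, it gives
\[
2\I(\tilde\Lambda)\le2K+\log\det(\tilde\Lambda W^{-1})+\E|\tilde y-v|_W^2-m .
\]
The log-determinant is at most $k$. By \eqref{eq:DR} and $G_\perp(I+\Gamma_e)=Q^\perp$,
\begin{align*}
\E|\tilde y-v|_W^2&=(1+t)\,\E|Q(y-u)-T(v-u)|^2+\tr G_\perp(I+R)\\
&=m+(1+t)\tr(T^2D-2TN)+\tr G_\perp(R-\Gamma_e).\qedhere
\end{align*}
\end{proof}

An exact posterior sample has $R=0$ and $D=2M$. The same is nearly true for OAE.

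\begin{lemma}\label{lem:sample}
At the OAE pair, $\|R_Q\|_1\le8\kappa$ and $\|D_Q-2M_Q\|_1\lesssim\cE$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:opt} and~\ref{lem:shannon}, with $2\tr TN=\tr T(D-R)$, give
\[
2\I(T^2+Q^\perp)-2\I(I)\le4\kappa+\tr TR+\tr(T^2-T)D .
\]
The choice $T=Q$ shows that $\tr R_Q\ge-4\kappa$. By Lemma~\ref{lem:opt} and \eqref{eq:Q}, the positive part of $R_Q$ has trace at most $2\kappa$. Hence $\|R_Q\|_1\le8\kappa$.

Now take $T=Q+\eta H$, where $H=H_Q$ is symmetric and $\|H\|\le1$. By \eqref{eq:window}, the left-hand side is at least $2\eta\tr HM-3\eta\omega$. Therefore
\[
\tr H(2M-D)\le14\kappa/\eta+3\omega+\eta\tr D_Q .
\]
The choice $H=-Q$ gives $\eta\tr D_Q\lesssim\cE$. Taking the supremum over $H$ finishes the proof.
\end{proof}

\subsection{A constraint on the optimal precision}

By \eqref{eq:DR}, Lemma~\ref{lem:sample} says that $\wM_Q+B_Q$ is close to $M_Q$. It remains to exclude a posterior that is too narrow and off centre. This could happen if $\wG$ were too large in directions that carry posterior variance. We measure the deviation of $\wG$ from the true precision by the Cayley transform on the range of $Q$,
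\[
\Omega=(\wG_Q-Q)(\wG_Q+Q)^{-1}.
\]
It is symmetric and satisfies
\begin{equation}\label{eq:cayley}
\|\Omega\|\le1,\qquad(\wG_Q+Q)^{-1}=\tfrac12(Q-\Omega),\qquad\wG_Q(Q-\Omega)=Q+\Omega .
\end{equation}

\begin{lemma}\label{lem:rigid}
We have $\tr\Omega M(I)\le C\cE$.
\end{lemma}

\begin{proof}
\emph{Step 1: a nearby pair that is almost stationary in the noise level.} Let $\theta_0=(Q+G_\perp,0)$, and consider the compact family of pairs
\[
\theta=\theta_0+\tau(\hat\theta-\theta_0)+(H,0),\quad\Lambda=I+tQ,\qquad
\tfrac12\le\tau\le1,\quad0\le t\le\eta,\quad0\preceq H\preceq\eta Q .
\]
Over this family, minimise
\[
L+\frac{4\kappa}{\eta}\big(t+\|H\|\big)+8\kappa(1-\tau).
\]
The value at the OAE pair is at most $2\kappa$, and $L\ge0$. A minimiser therefore has $t+\|H\|\le\eta/2$ and $\tau\ge3/4$. In the rest of this proof, all quantities refer to such a minimiser.

Define random vectors in the range of $Q$ by
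\[
V=Q(v-\bar v),\qquad U=(1+t)^{-1}QG(v-\bar v),\qquad S=U-V .
\]
By \eqref{eq:calc}, $N_Q=\E VU^\top$. With \eqref{eq:DR}, this gives
\begin{equation}\label{eq:RQ}
R_Q=B_Q+\E SS^\top+\big(M_Q-\E UU^\top\big).
\end{equation}
At the minimiser we may increase $t$, increase $H$ in any direction $0\preceq H'\preceq Q$, or decrease $\tau$. By Lemma~\ref{lem:calc} and \eqref{eq:Q}, these variations give, respectively,
\begin{equation}\label{eq:three}
\tr M_Q-\E|U|^2\ge-8\kappa/\eta,\qquad\tr H'R\le9\kappa/\eta,\qquad\partial_\theta L[\hat\theta-\theta_0]\le8\kappa .
\end{equation}
The second inequality bounds the trace of the positive part of $R_Q$. The first, with the trace of \eqref{eq:RQ}, then gives $\tr R_Q\ge-8\kappa/\eta$ and $\tr B_Q+\E|S|^2\le17\kappa/\eta$. Consequently,
\begin{equation}\label{eq:small}
\|R_Q\|_1+\E|S|^2+\|M_Q-\E UU^\top\|_1\lesssim\kappa/\eta .
\end{equation}
Since $\tr M\le\mmse(1)$ and $M\preceq I$, it follows that
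\begin{equation}\label{eq:UV}
\eta\,\E\big(|U|^2+|V|^2\big)\lesssim\cE,\qquad
\E|ZU|^2\lesssim\cE\quad\text{if }\|Z\|\le1\text{ and }\rank Z\le2k .
\end{equation}

\emph{Step 2: an upper bound for $\E\langle U,S\rangle$.} By \eqref{eq:calc} and the last inequality in \eqref{eq:three},
\[
2K\le2\I(\Lambda)+16\kappa+\tr(Q+G_\perp+H)(\Gamma_e-R).
\]
Insert this into Lemma~\ref{lem:shannon} with $T=\rho Q$ and $\rho=1+\eta$. The terms containing $G_\perp$ cancel. Moreover, $\tr(T^2D-2TN)=\rho^2\tr R_Q+2\rho\eta\,\E\langle U,V\rangle$. We obtain
\begin{align*}
2\I\big((1+t)\rho^2Q+Q^\perp\big)-2\I(\Lambda)\le{}&17\kappa+\tr(Q+H)\Gamma_e+\tr\big[\big((1+t)\rho^2-1\big)Q-H\big]R\\
&+2(1+t)\rho\eta\,\E\langle U,V\rangle .
\end{align*}
The matrix in square brackets has norm $O(\eta)$. By \eqref{eq:Q} and \eqref{eq:small}, the first three terms on the right are therefore $O(\kappa)$. By \eqref{eq:window}, the left-hand side is at least $(1+t)(2+\eta)\eta(\tr M_Q-\omega)$. Hence
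\[
\E\langle U,V\rangle\ge(1-\eta)\tr M_Q-\omega-C\kappa/\eta .
\]
Combining this with the first inequality in \eqref{eq:three} gives
\begin{equation}\label{eq:US}
\E\langle U,S\rangle\le C\cE .
\end{equation}

\emph{Step 3: return to $\wG$.} We have $QG=Q+\tau(\wG_Q-Q)+H+\tau Q\wG Q^\perp$. Thus
\[
(1+t)S=\tau(\wG_Q-Q)(U-S)+(H-tQ)V+\tau Q\wG Q^\perp(v-\bar v).
\]
Multiplying by $(\wG_Q+Q)^{-1}$ and using \eqref{eq:cayley}, we find
\[
\tau\Omega U=Y-w,\qquad
Y=\tfrac{1+t}2S+\big(\tau-\tfrac{1+t}2\big)\Omega S-\tfrac12(Q-\Omega)(H-tQ)V .
\]
Here $w$ lies in the range of $(Q-\Omega)\wG Q^\perp$. Let $\Pi$ be the orthogonal projection onto this range. It is deterministic and has rank at most $2k$.

By \eqref{eq:small} and \eqref{eq:UV}, $\E|Y|^2\lesssim\cE$. As $w=\Pi Y-\tau\Pi\Omega U$, \eqref{eq:UV} also gives $\E|w|^2\lesssim\cE$, and hence $\E|\Omega U|^2\lesssim\cE$. Now
\[
\tau\langle U,\Omega U\rangle=\tfrac{1+t}2\langle U,S\rangle+\big(\tau-\tfrac{1+t}2\big)\langle\Omega U,S\rangle
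-\tfrac12\langle U,(Q-\Omega)(H-tQ)V\rangle-\langle\Pi U,w\rangle .
\]
The first term has expectation at most $C\cE$ by \eqref{eq:US}. The other three do so by the Cauchy--Schwarz inequality and the bounds above. Thus $\tr\Omega\,\E UU^\top\le C\cE$. By \eqref{eq:small} and \eqref{eq:window}, $\E UU^\top$ is within $C\cE$ of $M(I)_Q$ in trace norm, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All quantities now refer to the OAE pair. By \eqref{eq:calc}, $N_Q=\wM_Q\wG_Q+Q\wM Q^\perp\wG Q$. By \eqref{eq:cayley}, the matrix
\[
\Xi=N_Q(Q-\Omega)-\wM_Q(Q+\Omega)
\]
therefore has rank at most $2k$. Lemma~\ref{lem:opt} gives $\|\wM_Q\|\le\|D_Q\|\le10$, and the Cauchy--Schwarz inequality gives $\|N_Q\|\le\sqrt{10}$. Hence $\|\Xi\|_1\lesssim k$.

By Lemma~\ref{lem:sample}, the symmetric part of $N_Q$ equals $M_Q$, and $\wM_Q$ equals $M_Q-B_Q$, both up to errors of trace norm $O(\cE)$. Computing $\tr\Xi W$ for a spectral projection $W\preceq Q$ of $\Omega$ yields
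\begin{equation}\label{eq:final}
\tr B(Q+\Omega)W\le2\tr M\Omega W+C\cE .
\end{equation}
Let $\Omega_-\succeq0$ be the negative part of $\Omega$, and first let $W$ project onto its range. The left-hand side of \eqref{eq:final} is non-negative, so $\tr M\Omega_-\lesssim\cE$. It follows that $\tr B\Omega_-\le\tr(B+\wM)\Omega_-\lesssim\cE$. Next take $W=Q$. By Lemma~\ref{lem:rigid},
\[
\tr B_Q\le\tr B(Q+\Omega)+\tr B\Omega_-\lesssim\cE .
\]
Lemma~\ref{lem:sample} then gives $\|\wM_Q-M_Q\|_1\lesssim\cE$.

It remains to pass from $Q$ to $P$. Let $\Delta$ be either $B$ or $\wM-M$. By \eqref{eq:DR}, $-D\preceq\Delta\preceq D$, so $\Delta=D^{1/2}\Delta_0D^{1/2}$ with $\|\Delta_0\|\le1$. Lemma~\ref{lem:opt} gives $Q^\perp DQ^\perp\preceq10\Gamma_e$. Hence $PQ^\perp D^{1/2}$ has Frobenius norm at most $\sqrt{10}\,h_P$ and rank at most $2k$. Splitting $P=PQ+PQ^\perp$, we obtain
\[
\|P\Delta P^\top\|_1\le\|\Delta_Q\|_1+20\sqrt{2k}\,h_P+10h_P^2\lesssim\cE+h_P^2 .
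\]
This proves \eqref{eq:main-eta}. Since $\cE\le\kappa/\eta+\eta d$, the choice $\eta=\min(1/4,\sqrt{\kappa/d})$ proves \eqref{eq:main}.
\end{proof}

\section{Recovery of the unknown}\label{sec:param}

We now regard the data space $\R^m$ as a subspace of a Hilbert space $(\mathcal Y,|\cdot|)$. Let $F:X_0\to\mathcal Y$ be an undiscretised forward map, defined on a set with $\mu_0(X_0)=1$. Suppose that for some filter $P$,
\begin{equation}\label{eq:h}
\sup_{X_0}|PA-F|\le h,\qquad\sup_{X_0}|P\wA-F|\le h .
\end{equation}
Then $h_P\le2h$ and $|P\xi_*|\le2h$, so Theorem~\ref{thm:oracle} gives
\begin{equation}\label{eq:Frisk}
\big(\E|F(x')-F(x)|^2\big)^{1/2}\le6h+5\delta\sqrt{\I_\alpha}.
\end{equation}
To bound $\I$, suppose that $X_0$ is partitioned into $\ell$ cells whose images under $A$ have diameter at most $\varepsilon$. Conditioning on the cell and using the Gaussian maximum entropy bound gives
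\begin{equation}\label{eq:cells}
\I\le\log\ell+\varepsilon^2/(2\delta^2).
\end{equation}
We also note that $\mmse(\delta)\le2\delta^2\I$, by \eqref{eq:immse}.

\begin{corollary}[Convergence]\label{cor:conv}
Fix $\mu_0$ and $F$, with $X_0$ compact and $F$ continuous and injective. Consider any sequence of data spaces, noise levels and surrogates satisfying \eqref{eq:h} with $P=I$ and $\alpha m\le1$. If $h\to0$ and $\delta\to0$, then $\|x'-x\|\to0$ in probability.
\end{corollary}

\begin{proof}
Compactness and \eqref{eq:cells} give $\delta^2\I\to0$. The claim follows from \eqref{eq:Frisk} and uniform continuity of $F^{-1}$.
\end{proof}

\subsection{The conditional mean}

\begin{assumption}\label{ass:stab}
The space $X$ is a Hilbert space with orthonormal basis $(e_j)$, and $\mu_0$ is the law of $x_0+\sum_ja_j\zeta_je_j$. Here $a_j>0$, $\sum_ja_j^2<\infty$, and the $\zeta_j$ are independent with $\E e^{t\zeta_j}\le e^{t^2/2}$ for all $t\in\R$. Put $\|w\|_\cH^2=\sum_ja_j^{-2}\langle w,e_j\rangle^2$. There are $c>0$, $\beta,\gamma\in(0,1]$ and a measurable family of bounded linear maps $\dot F_x:X\to\mathcal Y$ such that, for $x,\tilde x\in X_0$ and $\|w\|_\cH<\infty$:
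\begin{itemize}
\item[(A1)] (Linearisation) $|F(\tilde x)-F(x)-\dot F_x(\tilde x-x)|\le c\,|F(\tilde x)-F(x)|^{1+\gamma}$;
\item[(A2)] (Stability) $\|w\|\le c\,|\dot F_xw|^\beta\|w\|_\cH^{1-\beta}$.
\end{itemize}
\end{assumption}

Let $\bar x=\E[x|y]$ and $\hat x=\E[x'|y]$ be the exact and the OAE conditional means.

\begin{theorem}\label{thm:cm}
Under \eqref{eq:h} and Assumption~\ref{ass:stab}, there is a constant $C$ depending only on $c$ such that
\[
\E\|\hat x-\bar x\|\le C\,\I_\alpha^{(1-\beta)/2}\Big(h+\delta(\kappa d)^{1/4}+\delta\sqrt\kappa+\big(h+\delta\sqrt{\I_\alpha}\big)^{1+\gamma}\Big)^\beta .
\]
\end{theorem}

\begin{proof}
Let $x''$ be drawn from the exact posterior, independently of $(x,x')$ given $y$. Since $\E|A(x'')-A(x)|^2=2\mmse(\delta)$, the bound \eqref{eq:Frisk} also holds for $x''$. Apply (A1) to $\tilde x=x'$ and $\tilde x=x''$, subtract, and take the expectation given $(x,y)$. With \eqref{eq:h}, this yields
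\[
\E|\dot F_x(\hat x-\bar x)|\le\E|P(\bar v-\bar u)|+4h+2c\big(6h+5\delta\sqrt{\I_\alpha}\big)^{1+\gamma}.
\]
The first term is bounded by Theorem~\ref{thm:main}.

The Donsker--Varadhan inequality, applied to finite linear combinations of the $\zeta_j$, shows that $\sum_j(\E^\nu\zeta_j)^2\le2\KL{\nu}{\mu_0}$ for any $\nu$ of finite divergence. By Theorem~\ref{thm:oracle}, it follows that $\E\|\hat x-\bar x\|_\cH\le2\sqrt{2\I_\alpha}$. Now use (A2) and H\"older's inequality.
\end{proof}

\subsection{The Schr\"odinger equation}

Let $X=\mathcal Y=L^2(\mathbb T^2)$, with the real Fourier basis ordered by frequency. Take $a_j=j^{-s}$ with $s>2$, and $\zeta_j$ uniform on $[-1,1]$. Let $X_0$ be the support of the prior, with the constant $x_0$ chosen so that $x\ge1$ on $X_0$. Let $F(x)$ be the solution of
\[
-\Delta w+xw=1\quad\text{on }\mathbb T^2 .
\]
The data space is any finite-dimensional subspace of $L^2$, and $A(x)$ is the orthogonal projection of $F(x)$ onto it. Put $n=\delta^{-1/(s+1)}$.

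\begin{corollary}\label{cor:schr}
Let $\delta\to0$, with the data space, the surrogate and $\alpha$ allowed to vary. Suppose that $\kappa=o(n)$, and that $h:=\sup_{X_0}|P\wA-F|=o(\delta\sqrt n)$ for some orthogonal projections $P$ of the data space. Then
\[
\E\|\hat x-\bar x\|=o\Big(\big(\E\|x-\bar x\|^2\big)^{1/2}\Big).
\]
\end{corollary}

If $P=I$ and $\alpha m\le1$, the hypothesis on $\kappa$ follows from the one on $h$. Other projections allow gross errors. For instance, if the data space consists of step functions on a uniform grid of $m\ge\delta^{-2}$ pixels, the surrogate may have an additional error of $L^2$ norm $O(1)$ on a set of $o(n/\log n)$ pixels that does not depend on $x$.

\begin{proof}
Constants may depend on $s$ and $x_0$. Both $A$ and $PA$ are projections of $F$ onto spaces containing the values of $P\wA$. They are therefore within $h$ of $F$, and \eqref{eq:h} holds.

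\emph{Stability.} The set $X_0$ is bounded in $C^1$. By the maximum principle and Schauder estimates, $F(x)$ and $1/F(x)$ are uniformly bounded in $C^2$, and hence as multipliers of $H^{-2}$. The operators $L_x=-\Delta+x$ are isomorphisms $H^2\to L^2$ and $L^2\to H^{-2}$, uniformly on $X_0$. We have
\[
F(\tilde x)-F(x)=-L_x^{-1}\big((\tilde x-x)F(\tilde x)\big),\qquad\text{and we set}\quad\dot F_xw=-L_x^{-1}\big(wF(x)\big).
\]
Thus $|F(\tilde x)-F(x)|\asymp\|\tilde x-x\|_{H^{-2}}$ and $|\dot F_xw|^2\asymp\sum_jj^{-2}\langle w,e_j\rangle^2$. H\"older's inequality gives (A2) with $\beta=s/(s+1)$. Splitting the Fourier series at any $J\ge1$ gives $\|\tilde x-x\|_\infty\lesssim J^{3/2}\|\tilde x-x\|_{H^{-2}}+J^{1-s}$. The remainder $r$ in (A1) therefore satisfies
\begin{equation}\label{eq:rem}
\|r\|_{H^2}\lesssim\|\tilde x-x\|_\infty|F(\tilde x)-F(x)|\lesssim|F(\tilde x)-F(x)|^{1+\gamma},\qquad\gamma=\frac{s-1}{s+1/2}.
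\end{equation}

\emph{Information and posterior spread.} For $j\le n$, divide the range of $\zeta_j$ into $\lceil(n/j)^{s+1}\rceil$ equal intervals. This gives $e^{O(n)}$ cells of $H^{-2}$ diameter $O(\delta\sqrt n)$, so $\I\lesssim n$ by \eqref{eq:cells}. By independence, the mutual informations between the $\zeta_j$ and $y$ sum to at most $\I$. Hence at least $n$ indices $j\le2\lceil n\rceil$ have mutual information $O(1)$. For these, the Gaussian maximum entropy bound gives $\E\operatorname{Var}(\zeta_j|y)\gtrsim1$. Therefore $\E\|x-\bar x\|^2\gtrsim n^{1-2s}$.

\emph{Effective dimension.} Let $y=u+\sigma\epsilon$ with $\sigma\in[\delta/2,2\delta]$. Choose a point in each cell, and let $x_y$ be the one whose image under $A$ is nearest to $y$. Consider the convex set
\[
\mathcal B=\{\tilde x\in X_0:\|\tilde x-x_y\|_{H^{-2}}\le C\delta\sqrt n\}.
\]
For large $C$, a Gaussian union bound over the cells gives $\E\mu(\mathcal B^c|y)=\mathbb P(x\notin\mathcal B)\le e^{-n}$. Also $\E\|\epsilon\|_{H^{-2}}^2\lesssim1$. The event that $x\in\mathcal B$ and $\|\epsilon\|_{H^{-2}}\le\sqrt n$ thus has probability $1-O(e^{-cn})$.

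On this event, linearise $A$ at $x$. By \eqref{eq:rem}, $\|r\|_{H^2}\lesssim\delta n^{3/2-s}\le\delta$ on $\mathcal B$. The log-likelihood therefore changes on $\mathcal B$ by at most
\[
C\delta^{-2}\|r\|_{H^2}\big(\delta\|\epsilon\|_{H^{-2}}+\delta\sqrt n\big)\lesssim n^{2-s}\le1 .
\]
The prior restricted to $\mathcal B$ is log-concave, and so are its affine images. By \cite{BL}, the linearised prediction has covariance at most $\sigma^2I$ under the linearised posterior on $\mathcal B$. A bounded change of density changes variances by a bounded factor. As $u$ is bounded, we get $\|\Cov(u|y)\|\lesssim\delta^2+\mu(\mathcal B^c|y)$ on the event. Hence
\[
\E\tr\Cov(u|y)^2\lesssim\delta^2\mmse(\sigma)+e^{-cn}\lesssim\delta^4n,
\]
and \eqref{eq:mmse'} gives $d\lesssim n$.

Theorem~\ref{thm:cm} now yields $\E\|\hat x-\bar x\|=o(\delta^\beta\sqrt n)=o(n^{1/2-s})$.
\end{proof}

\section{Failure of the enhanced error approach}\label{sec:eea}

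\subsection{Transport on the circle}

A smooth pulse starts at a position $x$ that is uniform on the circle $\R/2\pi\mathbb Z$, and travels at unit speed for time $\pi$. We observe its first $q$ Fourier coefficients, identifying $\mathbb C^q$ with $\R^{2q}$. The surrogate takes $n$ Crank--Nicolson steps:
\[
A(x)_j=2^{-j}e^{-ij(x+\pi)},\qquad
\wA(x)_j=2^{-j}\Big(\frac{2n-ij\pi}{2n+ij\pi}\Big)^ne^{-ijx},\qquad j=1,\dots,q .
\]

\begin{theorem}[EEA is not convergent]\label{thm:eea}
There is a universal constant $C$ such that, for all $n$, $q$ and $\delta$, we have $\sup_x|A(x)-\wA(x)|\le Cn^{-2}$, and the OAE posterior satisfies
\[
\E|e^{ix'}-e^{ix}|^2\le C(\delta^2+n^{-4}).
\]
If $x_*$ is drawn from the EEA posterior, then for every even $n$,
\[
\lim_{q\to\infty}\lim_{\delta\to0}\E|e^{ix_*}+e^{ix}|^2=0 .
\]
\end{theorem}

In particular, along a diagonal sequence with $n,q\to\infty$ and $\delta\to0$, the hypotheses of Corollary~\ref{cor:conv} on the model hold and EEA converges to $x+\pi$. Theorems~\ref{thm:oracle} and~\ref{thm:main} fail for EEA with any constants.

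\begin{proof}
We have $\wA(x)_j=e^{i\vartheta_j}A(x)_j$, where
\[
\vartheta_j=j\pi-2n\arctan\frac{j\pi}{2n}=(j-n)\pi+\varepsilon_j,\qquad\varepsilon_j=2n\arctan\frac{2n}{j\pi}.
\]
Since $0\le\vartheta_j\le\pi^3j^3/(12n^2)$, the first claim follows. Here $\xi_*=0$. The second claim follows by restricting the bound $D\preceq8\delta^2I+2\Gamma_e$ of Lemma~\ref{lem:opt} to the coefficient $j=1$.

Fix an even $n$. Constants may now depend on $n$. The matrix $\Gamma_e$ is diagonal, with entry $4^{-j}(1-\cos\vartheta_j)$ on both real components of the $j$-th coefficient. These entries are positive: otherwise $(2n-ij\pi)/(2n+ij\pi)$ would be a root of unity, and $\pi$ would be algebraic. Consequently, as $\delta\to0$, the law of $\psi=x_*-x-\pi$ converges to the law with density proportional to $e^{-\Phi}$, where
\[
\Phi(\psi)=\sum_{j=1}^qw_j\big(1-\cos(j\psi-\varepsilon_j)\big),\qquad w_j=\frac1{1-(-1)^j\cos\varepsilon_j}.
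\]
We have $\varepsilon_j\asymp1/j$. Thus $w_j\asymp j^2$ for even $j$, and $w_j\to1/2$ along odd $j$.

It follows that $\Phi(0)=q/2+O(1)$ and $|\Phi'(\psi)|\lesssim q^5|\psi|+q^3$. Integrating over $|\psi|\le q^{-3}$ gives $\int e^{-\Phi}\gtrsim q^{-3}e^{-q/2}$. The event $\{\Phi\le q\}$ therefore has probability tending to one.

On this event, $|e^{ij\psi}-1|\lesssim q^{-1/2}$ for every even $j\in[q/2,q]$. Taking quotients gives $|e^{2il\psi}-1|\lesssim q^{-1/2}$ for all $1\le l\le q/5$, when $q$ is large. These successive multiples of $2\psi$ can all stay in such a short arc only if $\operatorname{dist}(\psi,\pi\mathbb Z)\le Cq^{-3/2}$. Finally, uniformly for $|\psi|\le Cq^{-3/2}$,
\[
\Phi(\psi+\pi)-\Phi(\psi)=2\sum_{j\le q,\ j\text{ odd}}w_j\cos(j\psi-\varepsilon_j)=q/2+o(q).
\]
The mass near $\psi=\pi$ is thus exponentially smaller than the mass near $\psi=0$, and $\psi\to0$ in probability.
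\end{proof}

The scheme leaves high frequencies almost stationary. They carry very little energy, but the EEA precision rescales each of them to at least unit size, and together they outweigh the accurate low frequencies.

\subsection{A linear problem with small model error}

Let $\delta=1$ and $x=\iota(\zeta,g)\in\R^p\times\R^{p^5}$. Here $\zeta$ and $g$ are standard Gaussian, $\iota\in\{0,1\}$ has $\mathbb P(\iota=0)=1/p$, and all three are independent. Define linear maps by
\[
A(x)=\iota(\zeta,p^{-3/2}g),\qquad\wA(x)=\iota(3\zeta,p^{-3/2}g).
\]

\begin{proposition}\label{prop:collapse}
As $p\to\infty$, we have $\tr\Gamma_e\le4p$ and $\tr M=p^2+O(p)$. For $\alpha m\le1$, OAE gives $\tr\wM=p^2+O(p^{3/2})$. The EEA and uncorrected posteriors both give $\tr\wM=o(p^2)$.
\end{proposition}

\begin{proof}
We have $\xi_*=0$ and $\Gamma_e=4(1-1/p)I_p\oplus0$. For $\sigma\in[1/2,2]$, $\mmse(\sigma)\le\E|u|^2\le p^2+p$, while revealing $\iota$ gives $\mmse(\sigma)\ge p^2-O(p)$. The claim for OAE follows from \eqref{eq:main-eta} with $P=I$ and $\eta=p^{-1/2}$.

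The other two posteriors use the noise covariance $cI_p\oplus I$, with $c=5-4/p$ and $c=1$, respectively. On the event $\iota=1$, the first block of the data is $y_1\sim\N(0,2I_p)$. The second block $y_2$ contributes a log-likelihood ratio whose mean and variance are $O(1/p)$. The posterior log-odds in favour of $\iota=1$ are therefore
\[
p\Big(\frac1c-\frac1{9+c}-\frac12\log\Big(1+\frac9c\Big)\Big)+O_{\mathbb P}(\sqrt p).
\]
The bracket is negative at $c=1$ and at $c=5$, so the posterior probability of $\iota=1$ tends to zero in probability. Given $y$ and this component, the second moment of $v$ is at most $p^2+9p+|y_1|^2+p^{-6}|y_2|^2$. On the other component, $v=0$. Hence $\tr\wM\le\E|v|^2=o(p^2)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Fitting the noise model to the posterior gives guarantees that fitting it to the likelihood does not. For every prior and every square-integrable surrogate, OAE competes with all linear filters of the model error. When that error has small effective rank, OAE reproduces the exact mean and average covariance of the predictions to leading order, at a sharp rate. EEA can instead converge to the wrong point under a standard discretisation.

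Our results concern the population criterion \eqref{eq:oae} and are averaged over the prior. The covariance statement is for the covariance averaged over the data, and we do not claim coverage of credible sets. Guarantees for a fixed truth remain open, as does the number of training pairs needed for the empirical estimators of \cite{SH} to inherit Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{Arr} S. R. Arridge, J. P. Kaipio, V. Kolehmainen, M. Schweiger, E. Somersalo, T. Tarvainen and M. Vauhkonen. Approximation errors and model reduction with an application in optical diffusion tomography. \emph{Inverse Problems} 22 (2006).

\bibitem{Barbier} J. Barbier. Concentration of the matrix-valued minimum mean-square error in optimal Bayesian inference. arXiv:1907.07103.

\bibitem{Berger} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

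\bibitem{CLBV} N. Cvetkovi\'c, H. C. Lie, H. Bansal and K. Veroy. Choosing observation operators to mitigate model error in Bayesian inverse problems. arXiv:2301.04863.

\bibitem{Ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem{GvO} P. Gr\"unwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.} 12 (2017).

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{KS} J. Kaipio and E. Somersalo. \emph{Statistical and Computational Inverse Problems}. Springer, 2005.

\bibitem{KA} E. M. Khribch and P. Alquier. Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.

\bibitem{MKLS} N. Merhav, G. Kaplan, A. Lapidoth and S. Shamai. On information rates for mismatched decoders. \emph{IEEE Trans. Inform. Theory} 40 (1994).

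\bibitem{Nickl} R. Nickl. \emph{Bayesian Non-linear Statistical Inverse Problems}. EMS Press, 2023.

\bibitem{OSS} H. Owhadi, C. Scovel and T. Sullivan. Brittleness of Bayesian inference under finite information in a continuous world. arXiv:1304.6772.

\bibitem{RPD} G. Reeves, H. D. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{Proc. IEEE ISIT}, 2018.

\bibitem{RULT} H. Reimann, S. Urbainczyk, J. Latz and A. L. Teckentrup. Mitigating surrogate model error in inverse problems via generalised Bayesian inference. arXiv:2611.37411.

\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66 (2020).

\bibitem{SH} F. Schneider and T. Helin. Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434.

\bibitem{SHT} F. Schneider, T. Helin and L. Taghizadeh. A convex approximation framework for neural likelihood-based Bayesian inverse problems. arXiv:2607.06252.

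\bibitem{SS} F. Seizilles and M. Siebel. Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177.

\bibitem{Sprungk} B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} 36 (2020).

\bibitem{Stuart} A. M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numerica} 19 (2010).

\bibitem{Verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56 (2010).

\end{thebibliography}
\end{document}
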